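# Staircases of Optimal Values in Singular Semidefinite Programs with Few or Many Constraints

Claude

*Autonomous unpublished manuscript*

Consider semidefinite programs (SDPs) of order $n$ with $m$ linearly independent constraints, a feasible dual problem and a strictly feasible primal problem. We estimate the least number $\kappa(n,m)$ of classes into which such data must be divided for the optimal value to be continuous on each class. Put $N=n(n+1)/2$ and fix $\varepsilon\in(0,1)$. For $66\le m\le(1-\varepsilon)N$ and $n\to\infty$, we prove
$$(1-o(1))(m-65)(N-m)\le\kappa(n,m)\le m(N-m+1)+N+1 .$$
Thus $\kappa(n,m)\sim m(N-m)$ whenever $m\to\infty$ in this range. Moreover, $\kappa(n,m)=\Theta(n^2)$ for every fixed $m\ge66$, whereas $\kappa(n,2)=n+O(1)$. The lower bounds come from explicit perturbations of the coefficient matrices under which the optimal value makes a nested sequence of jumps, each of size at least one. It follows that, in this range, convergence of the minimal face in the continuity theorem of Sekiguchi and Waki cannot be replaced by constancy of any invariant with $o(n^2)$ values.

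**Keywords:** Semidefinite programming, sensitivity, minimal face, cardinal of discontinuity, induced matchings

Mathematics subject classification: 90C31, 90C22, 14P10

## 1. Introduction

### 1.1. A singular SDP with repeated jumps

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, let $N$ be its dimension, and let $K=\{1,\dots,m\}$. We work with the pair

$$\sup_{y}\Big\{b^Ty: A_0-\sum_{k\in K}y_kA_k\in\mathbb S^n_+\Big\},\tag{P}$$
$$\inf_X\{A_0\bullet X: A_k\bullet X=b_k\ (k\in K),\ X\in\mathbb S^n_+\}\tag{D}$$

under the standing assumptions that Sekiguchi and Waki [9] use for singular SDPs.

*Condition* 1. (D) is feasible, (P) is strictly feasible, and $A_1,\dots,A_m$ are linearly independent.

Let $\mathcal D_{n,m}$ be the set of data $(A_0,\dots,A_m,b)$ satisfying Condition 1. On this set, (P) and (D) have a common finite optimal value $v$.

An example from $H_\infty$ control in [9] shows that $v$ can jump when a single coefficient is perturbed. Theorem 3.9 of that paper gives continuity under two hypotheses:

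1. The minimal face of $\mathbb S^n_+$ containing the feasible set of (D) moves continuously.
2. The *reduced rank* stays constant. This is the rank of $A_1,\dots,A_m$ as linear forms on the span of that face.

The second hypothesis fixes an integer with $m+1$ possible values. We ask how much discrete information is needed to dispense with the first. Let $\kappa(n,m)$ be the least number of sets in a partition of $\mathcal D_{n,m}$ such that the restriction of $v$ to each set is continuous. No regularity is required of the sets.

The obstruction is that jumps can be nested. Put
$$\Delta_M=\{t\in\mathbb R^M:1\ge t_1\ge\dots\ge t_M\ge0\},$$
and let $\|t\|_0$ be the number of nonzero coordinates of $t$. For $t\in\Delta_{n-2}$, the problem
$$\inf\Big\{\sum_{j=0}^{n-1}jX_{jj}:\ \operatorname{tr}X=1,\ \ X_{n-1,n-1}+\sum_{j=0}^{n-3}t_{j+1}X_{jj}=0,\ \ X\in\mathbb S^n_+\Big\}\tag{1}$$
satisfies Condition 1 and has optimal value $\|t\|_0$. Here rows are numbered from $0$.

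**Definition 1.1.** A *staircase of length $M$* is a continuous map from $\Delta_M$ to $\mathcal D_{n,m}$, with $A_0$ and $b$ constant, whose optimal value at $t$ is $v_{\|t\|_0}$ for some integers $v_0<v_1<\dots<v_M$.

All steps of a staircase occur arbitrarily close to the single SDP given by $t=0$. Its existence forces $\kappa(n,m)\ge M+1$ (Lemma 2.1). In (1), each step removes a row from the minimal face, which can happen only $n$ times. Much longer staircases exist, as Table 1 shows.

Table 1: The number $\kappa(n,m)$ as $n\to\infty$, for fixed $\varepsilon\in(0,1)$

| Constraints | Lower bound | Upper bound |
|---|---|---|
| $m=2$ | $n-1$ | $n+1$ |
| $66\le m\le n^{1/50}$ | $(1-o(1))(m-65)N$ | $(m+1)N+1$ |
| $n^{1/50}\le m\le(1-\varepsilon)N$ | $(1-o(1))\,m(N-m)$ | $(1+o(1))\,m(N-m)$ |

### 1.2. Contribution and literature

The first contribution is the second row of Table 1. A bounded number of constraints already permits a staircase of length $\Omega(n^2)$. This cannot happen in linear programming: with $n$ variables and a bounded number of equations, the dimension count of Theorem 3.1 allows only $O(n)$ steps. The difficulty is to make almost every off-diagonal entry of $X$ act as a nonnegative variable at some stage, without spending a constraint on its sign. We do this by grouping the entries into matchings that lie on spheres.

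The second contribution is the asymptotically exact third row. The number $m(N-m)$ is the dimension of the Grassmannian of constraint spaces, so almost every degree of freedom in the constraints can be spent on a jump. Here the perturbation is linear, and almost every step changes just one symmetric pair of entries, as in the examples (P1)–(P3) of [9].

The third contribution is a limit on criteria like that of [9]. For $m\ge66$ in the range of Table 1, an invariant that guarantees continuity when held constant together with the reduced rank must take $\Omega(n^2)$ values.

Conditions for continuity are surveyed by Wets [11] for linear programs and given by Gol'shteĭn [6] for regular convex programs. Cheung and Wolkowicz [4] and Tsuchiya, Lourenço, Muramatsu and Okuno [10] study singular SDPs with fixed $A_1,\dots,A_m$. Hauenstein, Mohammad-Nezhad, Tang and Terlaky [7] study the optimal partition along a line of objectives.

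The number $\kappa$ is the *cardinal of discontinuity* of $v$ in the terminology of Ziegler [12], who traces the notion to Weihrauch and determines it for several problems in linear algebra. Lemma 2.1 is a case of Ziegler's flag argument, and Theorem 3.1 is a standard dimension count. We know of no published estimate of $\kappa(n,m)$ for SDPs.

The use of lattice spheres goes back to Behrend [3] and its connection with induced matchings to Ruzsa and Szemerédi [8]. Alon, Moitra and Sudakov [1] use nearly antipodal pairs to cover almost complete graphs by induced matchings. Matchings that are induced only relative to an ordering appear in Behnezhad and Ghafari [2]. Lemma 3.4 is an elementary variant of these ideas. What is new here is their use inside an SDP.

Section 2 contains three preliminary lemmas. Section 3 proves the bounds, and Section 4 applies them to continuity criteria.

## 2. Preliminaries on staircases, block systems and trees

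**Lemma 2.1.** *If a map $\iota$ on $\Delta_M$ takes at most $M$ values, there is a sequence $t^{(j)}\to t^*$ in $\Delta_M$ with $\iota(t^{(j)})=\iota(t^*)$ and $\|t^{(j)}\|_0>\|t^*\|_0$. Hence a staircase of length $M$ implies $\kappa(n,m)\ge M+1$.*

*Proof.* Otherwise, every $t$ has an open neighborhood $U(t)$ in which no point with more nonzero coordinates has the same value of $\iota$. Start with $t^{(0)}=0$. Obtain $t^{(k+1)}\in U(t^{(0)})\cap\dots\cap U(t^{(k)})$ by making coordinate $k+1$ of $t^{(k)}$ slightly positive. Then $\iota$ takes different values at $t^{(0)},\dots,t^{(M)}$, a contradiction. □

A *block system* consists of positive semidefinite matrix variables and linear equations in their entries. Its *order* is the sum of the orders of the blocks. Nonnegative scalars are blocks of order one. A matrix inequality of order $h$ counts as a slack block of order $h$ and $h(h+1)/2$ equations.

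**Lemma 2.2.** *Consider a block system depending on $t\in\Delta_M$, with order less than $n_0<n$ and at most $m-2$ equations. Suppose that:*

1. *a given linear objective attains its minimum at points whose total trace is bounded uniformly in $t$;*
2. *there is a family of $m_1\ge0$ equations, each containing with coefficient $1$ an off-diagonal entry absent from the others in the family;*
3. *$n_0(n-n_0)\ge m-m_1$.*

*Then the problem can be written as (D), with data in $\mathcal D_{n,m}$ and the same optimal value, by adding only terms and equations independent of $t$.*

*Proof.* Add a block that brings the order to $n_0$, and require the total trace to equal a large constant. Add a further block of order $n-n_0$, and require its trace to be zero. Regard all blocks as diagonal blocks of one matrix $X\in\mathbb S^n_+$. The value is unchanged. The matrices of the two trace equations sum to the identity, so (P) is strictly feasible.

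The $n_0(n-n_0)$ entries in the upper right corner of $X$ vanish at feasible points. Add a different corner entry to each original equation outside the family. Reach exactly $m$ equations by setting further corner entries to zero.

In a linear dependence, the equations containing corner entries have zero multipliers. Assumption 2 then shows that the family has zero multipliers. The two trace equations are independent, so all multipliers vanish. □

Both constructions simulate a linear program on a tree. Take an ordered rooted tree whose leaves all have depth $d$ and are numbered $0,\dots,M$ from left to right. For a node $\nu$, let $\operatorname{ch}\nu$ be its set of children, and let $\min\nu$ and $\max\nu$ be the first and last leaves below it. With $t_0=1$ and $t_{M+1}=0$, put
$$\tau_\nu=t_{\min\nu},\qquad \lambda_\nu=t_{1+\max\nu}.$$
Fix $t\in\Delta_M$ and $k=\|t\|_0$. Let $\alpha_0,\dots,\alpha_d$ be the path from the root to leaf $k$. Call $\nu$ *left* if $\max\nu<k$, and *right* if $\min\nu>k$. Then
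$$0\le\lambda_\nu\le\tau_\nu\le1,\qquad \lambda_\nu>0\iff\nu\text{ is left},\qquad \tau_\nu=0\iff\nu\text{ is right}.\tag{2}$$

Give each nonroot node an interval $[v^0_\nu,v^1_\nu]$. Assume that the intervals of siblings are disjoint and increasing, that they lie in the interval of their parent if it has one, and that leaf $j$ has the interval $\{v_j\}$.

For each child $\nu$ of $\alpha_0,\dots,\alpha_{d-1}$, introduce variables $z_\nu^0,z_\nu^1\ge0$, and write
$$z_\nu=z^0_\nu+z^1_\nu,\qquad f_\nu=v^0_\nu z^0_\nu+v^1_\nu z^1_\nu .$$
Let $(L_t)$ be the problem of minimizing $\sum_{\nu\in\operatorname{ch}\alpha_0}f_\nu$ subject to
$$\sum_{\nu\in\operatorname{ch}\alpha_0}z_\nu=1,\qquad z_\nu=0\quad(\nu\text{ left}),$$
$$\sum_{\nu\in\operatorname{ch}\alpha}z_\nu=\tau_\alpha z_\alpha,\qquad \sum_{\nu\in\operatorname{ch}\alpha}f_\nu=\tau_\alpha f_\alpha\qquad(\alpha=\alpha_1,\dots,\alpha_{d-1}).\tag{3}$$

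**Lemma 2.3.** *The optimal value of $(L_t)$ is $v_k$. It is attained at a* canonical point*, at which all variables lie in $[0,1]$, those off the path vanish, and $z^1_{\alpha_d}=0$.*

*Proof.* At a feasible point, $f_\nu\ge v_kz_\nu$ holds for left nodes, for right nodes and for leaf $k$. Since $\tau_\alpha>0$ on the path, (3) gives the same inequality successively for $\alpha_{d-1},\dots,\alpha_1$. So the objective is at least $v_k$.

For equality, put $z_{\alpha_\ell}=\tau_{\alpha_1}\cdots\tau_{\alpha_{\ell-1}}$. Split this number into $z^0_{\alpha_\ell}$ and $z^1_{\alpha_\ell}$ so that $f_{\alpha_\ell}=v_kz_{\alpha_\ell}$. This is possible because $v_k$ lies in the interval of $\alpha_\ell$. □

The program $(L_t)$ changes with $k$. Our task is to reproduce it, for every $k$, by one small block system that depends continuously on $t$.

## 3. Main results

### 3.1. Upper bounds

**Theorem 3.1.** $\kappa(n,m)\le m(N-m+1)+N+1$.

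*Proof.* The value depends only on $A_0$ and the affine space $\{X:A_k\bullet X=b_k\ (k\in K)\}$. Represent this space by the orthogonal projector onto $\langle A_1,\dots,A_m\rangle$ and its point of least norm. We obtain a continuous map from $\mathcal D_{n,m}$ onto a semialgebraic set of dimension at most $m(N-m)+m+N$. On that set, $v$ is a semialgebraic function.

We use two standard facts [5, Chapters 3 and 4]. The domain of a semialgebraic function has a finite partition into semialgebraic cells on each of which the function is continuous. Also, $\dim(\overline C\setminus C)<\dim C$ for each cell $C$.

The function is continuous at every point outside the sets $\overline C\setminus C$. Take these points as one class, and repeat on the remainder, which has smaller dimension. □

For two constraints, far fewer classes suffice. We use the fact that $v$ is continuous at data with independent $A_1,\dots,A_m$ for which both (P) and (D) are strictly feasible ([6], [9, Theorem 3.4]).

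**Proposition 3.2.** *For $n\ge3$, we have $n-1\le\kappa(n,2)\le n+1$.*

*Proof.* The lower bound follows from (1) and Lemma 2.1.

On the class $b=0$, the value is zero. For $b\ne0$, put $U=b_2A_1-b_1A_2\ne0$ and $V=b_1A_1+b_2A_2$. The constraints become $U\bullet X=0$ and $V\bullet X=\|b\|^2$.

If $U$ is indefinite, there is $X_1\succ0$ with $U\bullet X_1=0$. Adding a small multiple of $X_1$ to a feasible point and rescaling gives strict feasibility. So $v$ is continuous on this class.

Otherwise, $U$ is semidefinite of some rank $r\in\{1,\dots,n-1\}$. For fixed $r$, an orthonormal basis of $\ker U$ can be chosen locally continuously. Restricted to this kernel, (D) has one constraint, with nonzero right-hand side. The same rescaling makes it strictly feasible, and strict feasibility of (P) is inherited. So $v$ is continuous on each of these $n-1$ classes. □

### 3.2. Main results I: Few constraints

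**Theorem 3.3.** *If $66\le m\le n^{1/50}$, there is a staircase of length $(1-o(1))(m-65)N$, uniformly in $m$ as $n\to\infty$. Its coefficient matrices are polynomials of degree at most two in $t$.*

For $x\in\mathbb R^5$, put $\psi(x)=(1,x,\|x\|^2)\in\mathbb R^7$.

**Lemma 3.4.** *For every $h\ge2$, there are a set $V\subset\mathbb Z^5$ of $h$ points and an ordered partition of all pairs of $V$ into $O(h^{7/5})$ matchings, called* pages*, with the following property. For each page there is $w\in\mathbb R^7$ such that*
$$S=\{x\in V:w^T\psi(x)=0\}$$
*contains every pair of that page and no pair of an earlier page.*

*Proof.* Choose $V\subset\{0,\dots,C-1\}^5$, where $C=\lceil h^{1/5}\rceil$. Group the pairs $\{x,x'\}$ by
$$(s,D)=(x+x',\|x-x'\|^2).$$
There are $O(C^7)$ groups, and each is a matching. Order them by nonincreasing $D$.

For the page $(s,D)$, choose $w$ so that $w^T\psi(x)=\|2x-s\|^2-D$. Its pairs lie in $S$. For any $x,x'\in S$, the parallelogram law gives
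$$\|x-x'\|^2=D-\|x+x'-s\|^2 .$$
Thus a pair in $S$ belongs either to this page or to a page with smaller $D$. □

*Proof of Theorem 3.3.*

**The tree.** Put $n_3=n-\lceil n^{0.995}\rceil$ and $n_2=\lceil C_0m^{1/2}n^{7/10}\rceil$, where $C_0$ is a large absolute constant. Apply Lemma 3.4 to obtain sets $V_2,V_3$ of these sizes.

Number the points of each set from $0$, and put $\chi(x)=2^j$ for point number $j$. For a pair $e=\{x,x'\}$, put $\chi(e)=(\chi(x)+\chi(x'))/2$. Distinct pairs have distinct values, all in $[0,2^n]$. Order each page by increasing $\chi$.

We build a tree of depth three.

- Its nodes of depth two are $m-65$ successive copies of the list of pages of $V_3$. Each copy is called a *round*.
- The children of such a node are leaves, one for each pair in its page. Denote the pair of a leaf $\nu$ by $e^0_\nu$.
- Go through the pages of $V_2$ in order. Assign two consecutive pairs $e_\nu^0,e_\nu^1$ from the same page to each successive node $\nu$ of depth two, discarding a leftover pair in a page if necessary. That page is the parent of $\nu$. The pages so used are the nodes of depth one, and they form a single round.

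There are $O(mn^{7/5})$ nodes of depth two, while $V_2$ can serve at least $\frac12\binom{n_2}2-O(n_2^{7/5})$ nodes. So the assignment is possible. The number of leaves is
$$M+1=(m-65)\binom{n_3}2 .$$

Give the $i$th node of depth one the interval $[2i,2i+1]$. For a child $\nu$ of a nonroot node $\alpha$, set
$$v^j_\nu=v^0_\alpha+(v^1_\alpha-v^0_\alpha)\,2^{-n}\chi(e^j_\nu)\qquad(j=0,1),\tag{4}$$
where $e_\nu^1=e_\nu^0$ for a leaf. These intervals meet the requirements of Section 2. They have positive length except at leaves.

**The system.** For nodes of depth one, take scalar variables $z^0_\alpha,z^1_\alpha\ge0$. Minimize $\sum f_\alpha$ over these nodes, and impose
$$\sum_\alpha z_\alpha=1,\qquad\sum_\alpha\lambda_\alpha z_\alpha=0.\tag{5}$$

For $\ell=2,3$, take a block $W^\ell$ indexed by $V_\ell$. For a node $\nu$ of depth $\ell$ with $e^j_\nu=\{x,x'\}$, let $z^j_\nu$ denote the linear form $2W^\ell_{xx'}$. The exception is that $z^1_\nu=0$ for leaves. These forms have no sign constraints of their own.

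A node $\alpha$ of depth $\ell-1$ is a page of $V_\ell$. Let $S_\alpha$ be its set from Lemma 3.4, and put $\Phi_\alpha=\sum_{x\in S_\alpha}\psi(x)\psi(x)^T$. For $\ell=2,3$, with $W=W^\ell$ and $\alpha$ ranging over depth $\ell-1$, impose
$$\operatorname{tr}W=\sum_\alpha\tau_\alpha z_\alpha,\qquad \sum_x\chi(x)W_{xx}=2^n\sum_\alpha\tau_\alpha z^1_\alpha,\tag{6}$$
$$\sum_xW_{xx}\psi(x)\psi(x)^T\preceq\sum_\alpha\tau_\alpha z_\alpha\Phi_\alpha.\tag{7}$$
For each round $\mathcal R$ of depth $\ell-1$, impose also
$$\sum_{\alpha\in\mathcal R}\Big(\tau_\alpha^2z_\alpha-\sum_{\nu\in\operatorname{ch}\alpha}(\tau_\alpha-\lambda_\nu)z_\nu\Big)\le0.\tag{8}$$

**Every feasible point gives a feasible point of $(L_t)$.** By (2) and (5), the variables of left nodes of depth one vanish. We treat $\ell=2$ and then $\ell=3$, assuming that $z^0,z^1$ vanish at all left nodes of depth $\ell-1$.

Write $\alpha=\alpha_{\ell-1}$ and $\tau=\tau_\alpha>0$. By (2), only $\alpha$ contributes to the right-hand sides of (6) and (7). Evaluate (7) at the vector $w$ of this page. Since $w^T\Phi_\alpha w=0$, we get $W_{xx}=0$ for $x\notin S_\alpha$. Lemma 3.4 now shows that $W$ vanishes at all pairs of earlier pages.

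Consider (8) for the round containing $\alpha$. Its left nodes contribute nothing, by the assumption and the preceding paragraph. Its right nodes have zero coefficients. Using (6), we obtain
$$\tau\operatorname{tr}W-\sum_{\nu\in\operatorname{ch}\alpha}(\tau-\lambda_\nu)z_\nu\le0 .$$
The pairs assigned to the children of $\alpha$ are disjoint. The left-hand side is therefore the sum of the terms
$$\begin{pmatrix}\tau&\lambda_\nu-\tau\\ \lambda_\nu-\tau&\tau\end{pmatrix}\bullet\begin{pmatrix}W_{xx}&W_{xx'}\\W_{xx'}&W_{x'x'}\end{pmatrix}$$
over these pairs, and of the terms $\tau W_{xx}$ over the remaining points. By (2), every term is nonnegative, so every term is zero.

If $\nu$ is left, the first matrix is positive definite, and the second must vanish. Otherwise $\lambda_\nu=0$, which forces $W_{xx}=W_{x'x'}=W_{xx'}$. Consequently all $z^j_\nu$ with $\nu\in\operatorname{ch}\alpha$ are nonnegative, they vanish for left $\nu$, and
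$$\operatorname{tr}W=\sum_{\nu\in\operatorname{ch}\alpha}z_\nu,\qquad\sum_x\chi(x)W_{xx}=\sum_{\nu\in\operatorname{ch}\alpha}\sum_j\chi(e^j_\nu)z^j_\nu.\tag{9}$$
In view of (4) and (9), the equations (6) are equivalent to (3) for $\alpha$.

For $\ell=2$ there is only one round. Every left node of depth two thus lies on an earlier page or is a left child of $\alpha_1$. In both cases its variables vanish, which supplies the assumption for $\ell=3$.

**The canonical point extends.** For $\ell=2,3$, put
$$W^\ell=\tfrac12\sum_j z^j_{\alpha_\ell}u_ju_j^T,$$
where $u_j$ is the indicator vector of the pair $e^j_{\alpha_\ell}$. Then (5) and (9) hold, and hence so does (6). Each diagonal entry of $W^\ell$ is at most $\operatorname{tr}W^\ell$ and vanishes outside $S_{\alpha_{\ell-1}}$. This gives (7).

In the round containing $\alpha_{\ell-1}$, (8) holds with equality. In any other round, all $z_\alpha$ vanish. There (8) holds because $W^\ell$ has nonnegative entries and $\lambda_\nu\le\tau_\alpha$. All blocks, including slacks, are bounded uniformly in $t$.

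By Lemma 2.3, the optimal value is $v_{\|t\|_0}$. Multiplying the objective by a common denominator makes these values integers.

**The size.** The number of equations is
$$2+2(2+28)+1+(m-65)=m-2 .$$
Since $n_2=O(n^{0.71})$, the order is $n_3+O(n_2^{7/5}+m)=n_3+O(n^{0.994})$. This is less than $n-1$ for large $n$. Lemma 2.2, with $n_0=n-1$ and $m_1=0$, completes the proof. □

### 3.3. Main results II: Many constraints

The preceding construction uses one slack variable for each round, so it cannot handle $m$ much larger than $n$. We now use off-diagonal entries as slacks.

**Theorem 3.5.** *Fix $\varepsilon\in(0,1)$. If $n^{1/50}\le m\le(1-\varepsilon)N$, there is a staircase of length $(1-o(1))m(N-m)$, uniformly in $m$ as $n\to\infty$. Its value is $\|t\|_0$, and its coefficient matrices are affine in $t$. All but an $o(1)$ fraction of the parameters each occur in just one symmetric pair of entries of one coefficient matrix.*

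The main tool is a block system that selects one equation from a large table. A *format* is a triple of integers $(a,c,q)$ with $a>c\ge2$ and $q\ge1$. Put $p=q^2$. An *address* is an integer tuple $\xi=(i,j,r,r',e)$ with
$$c\le i<a,\qquad0\le j<i,\qquad j\ne r,\qquad0\le r<r'<c,\qquad0\le e<p .$$
The number of addresses is
$$p\binom c2\sum_{i=c}^{a-1}(i-1).\tag{10}$$
Put $s=r+r'$, and let $\sigma(\xi)\in\mathbb R_+^{25}$ list the powers $0,\dots,4$ of each of $i,j,r,s,e$.

**Lemma 3.6.** *Let $T_\xi\in\mathbb R^p$ be given for every address, with entries at most $\Lambda$ in absolute value. There is a block system, called a* reader*, involving a control $\sigma\in\mathbb R^{25}$, an input $x\in\mathbb R^p$, an output $y\in\mathbb R$ and its own blocks, such that the following hold whenever $\sigma=\rho\,\sigma(\xi)$ with $\rho\ge0$.*

1. *Every solution satisfies $y=T_\xi^Tx$.*
2. *If $\|x\|_\infty\le\rho\le1$ and $y=T_\xi^Tx$, there is a solution whose blocks are bounded in terms of the format and $\Lambda$.*

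*The order is $aq+O(c+p)$. There are $p\binom c2$ equations forming a family as in Lemma 2.2, and $O(pc)$ others. Each entry of the table $T$ is used once, as the coefficient of one matrix entry in one equation.*

*Proof.* Number all indices from $0$, and identify $q\times q$ matrices with vectors in $\mathbb R^p$. Take four blocks:

- $W$, of order $aq$, divided into $q\times q$ submatrices $W_{gh}$;
- $B$, of order $c+2p$, whose upper right $c\times2p$ corner has rows $\beta_g$;
- $G$, of order $2c+p$, whose upper right $2c\times p$ corner has rows $\gamma_g$;
- $H$, of order $p+1$, whose upper right $p\times1$ corner is $u$.

Call $W_{gh}$ an *input submatrix* if $g\ge c$ and $h<g$. Put $\phi(g)=(1,g,g^2)^T$, and let $R$ be a large constant. Impose
$$x=\sum_{g\ge c}\sum_{h<g}W_{gh},\qquad\beta_h=\Big(\sum_{g\ge c}W_{gh},\ \sum_{g\ge c}gW_{gh}\Big)\quad(h<c),\tag{11}$$
$$\sum_{g<c}B_{gg}\phi(g)\phi(g)^T+\sum_{g\ge c}(\operatorname{tr}W_{gg})\phi(g)\phi(g)^T\preceq R\rho\big(\phi(i)\phi(i)^T+\phi(j)\phi(j)^T\big),\tag{12}$$
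$$\begin{aligned}\operatorname{tr}W_{gg}&\le R\rho(g-r)^2&&(g<c),\\ G_{gg}&\le R\rho(g-s)^2&&(g<2c),\\ H_{gg}&\le R\rho(g-e)^2&&(g<p).\end{aligned}\tag{13}$$
The right-hand sides of (12) and (13) are to be expanded as fixed linear forms in $\sigma=\rho\,\sigma(\xi)$. Thus the system itself does not depend on $\xi$.

Finally, for $h<h'<c$ and $e'<p$, impose
$$y+(W_{hh'}+\gamma_{h+h'}+u)_{e'}=\sum_{g,g'}T_{(g,g',h,h',e')}^TW_{gg'},\tag{14}$$
where the sum runs over the tuples that are addresses. Each equation (14) contains its own entry $(W_{hh'})_{e'}$. The claims on size follow.

To prove 1, evaluate (12) at the coefficient vector of the polynomial $(g-i)(g-j)$. This gives $W_{gg}=0$ for $g\ge c$ outside $\{i,j\}$, and $\beta_h=0$ for $h\ne j$. There are two cases.

- If $j\ge c$, then (11) gives $W_{ih}+W_{jh}=iW_{ih}+jW_{jh}=0$ for every $h<c$. Both submatrices vanish.
- If $j<c$, then (11) gives $W_{ih}=0$ for $h<c$ with $h\ne j$.

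In both cases, all input submatrices except $W_{ij}$ vanish, and $W_{ij}=x$. By (13), we have $W_{rr'}=0$, $\gamma_s=0$ and $u_e=0$. Equation (14) for $(r,r',e)$ now reads $y=T_\xi^Tx$.

To prove 2, set $W_{ij}=x$ and all other input submatrices to zero. Define $\beta_h$ by (11). For $h<h'<c$, let $\eta_{\{h,h'\}}\in\mathbb R^p$ list the right-hand sides of (14) minus $y$. Put
$$u=\eta_{\{r,r'\}},\qquad\gamma_{r+h}=\eta_{\{r,h\}}-u\quad(h<c,\ h\ne r),$$
and set the other $\gamma_g$ to zero. Solve (14) by taking
$$W_{hh'}=\eta_{\{h,h'\}}-\gamma_{h+h'}-u\qquad(h<h'<c).$$
Then $u_e=0$ and $\gamma_s=0$. All $W_{rh}$ with $h\ne r$ vanish; for $h\ge c$ this uses $j\ne r$.

Complete the blocks symmetrically, with zeros in the unspecified off-diagonal positions. Let each diagonal entry be the sum of the absolute values of the other entries in its row. The blocks are diagonally dominant, hence positive semidefinite.

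Every entry is at most $\rho$ times a constant depending on the format and $\Lambda$. Only $g=i,j$ contribute to the left-hand side of (12). In (13), the left-hand sides vanish at $g=r$, $g=s$ and $g=e$, respectively. So (12) and (13) hold when $R$ is large enough in terms of the format and $\Lambda$. □

*Proof of Theorem 3.5.*

**The formats.** Put $q=\lfloor m^{1/6}\rfloor$, $p=q^2$, $\delta=q^{-1/8}$ and
$$a=\lfloor(1-7\delta)n/q\rfloor,\qquad c=\lfloor(1-\delta)\sqrt{2m}/q\rfloor .$$
We have $c\to\infty$ and $c/a\le\sqrt{1-\varepsilon}+o(1)$. For large $n$, the number $m_1=p\binom c2$ satisfies
$$(1-3\delta)m\le m_1\le(1-\delta)m.\tag{15}$$
Let $J$ be the number of addresses of the *large format* $(a,c,q)$, and put $M=pJ-1$. By (10), (15) and $N-m\ge\varepsilon N$,
$$M+1=m_1\,p\Big(\binom a2-\binom c2-(a-c)\Big)=(1-o(1))\,m(N-m).$$
The *small format* is $(\lfloor aq^{-1/4}\rfloor,\lfloor cq^{-1/4}\rfloor,q)$. It has $(1+o(1))J/q>\lceil J/p\rceil$ addresses.

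**The tree.** Take the complete $p$-ary tree of least depth $d$ with at least $M+1$ leaves. Since $M\le n^4$ and $m\ge n^{1/50}$, we have $d=O(1)$. Set $t_j=0$ for $j>M$, and give $\nu$ the interval $[\min\nu,\max\nu]$, so that $v_k=k$. Write $\alpha h$ for child number $h\in\{0,\dots,p-1\}$ of $\alpha$.

At each depth below $d$, assign distinct addresses $\xi_\alpha$ to the nodes with $\min\alpha\le M$. Use the large format at depth $d-1$ and the small format at the other depths. A node without an address has $\tau_\alpha=0$ and never lies on the path.

**The system.** For $\ell=1,\dots,d$, take variables $z^0_\ell,z^1_\ell\in\mathbb R^p_+$, and put $z_\ell=z^0_\ell+z^1_\ell$. They will represent the children of $\alpha_{\ell-1}$. Take controls $\sigma^\ell\in\mathbb R^{25}_+$, with the constant $\sigma^1=\sigma(\xi_{\alpha_0})$.

The notation $y=\operatorname{Read}_\ell(\theta_{\alpha h};x)$ means that we add a reader with control $\sigma^\ell$, input $x$ and output $y$. Its table is $T_{\xi_\alpha}=(\theta_{\alpha h})_{h<p}$ for the addressed nodes $\alpha$ of depth $\ell-1$, and zero elsewhere.

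Use the objective of $(L_t)$, written in the variables $z^0_1,z^1_1$. Impose $\sum_hz_{1,h}=1$ and
$$0=\operatorname{Read}_\ell(\lambda_{\alpha h};z_\ell)\qquad(1\le\ell\le d).\tag{16}$$
For $\ell<d$, put $\omega=p^{d-\ell-1}$ and impose
$$\sigma^{\ell+1}=\operatorname{Read}_\ell\big(\tau_{\alpha h}\sigma(\xi_{\alpha h});z_\ell\big),\tag{17}$$
$$\sum_hz_{\ell+1,h}=\operatorname{Read}_\ell(\tau_{\alpha h};z_\ell),\tag{18}$$
$$\sum_h\big(h\omega z_{\ell+1,h}+(\omega-1)z^1_{\ell+1,h}\big)=\operatorname{Read}_\ell\big((p\omega-1)\tau_{\alpha h};z^1_\ell\big).\tag{19}$$
Equation (17) uses one reader for each coordinate, and its table entry is zero if $\alpha h$ has no address. All table entries are affine in $t$ and bounded on $\Delta_M$.

**The value.** Consider a feasible point. Suppose that $\sigma^\ell$ is a nonnegative multiple of $\sigma(\xi_{\alpha_{\ell-1}})$, as it is for $\ell=1$. By Lemma 3.6(1), the readers at level $\ell$ use the table entries of $\alpha_{\ell-1}$. Then (2) and (16) force the variables of its left children to vanish.

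If $\ell<d$, only the child $\alpha_\ell$ contributes to the right-hand sides of (17)–(19). Equation (17) gives
$$\sigma^{\ell+1}=\tau_{\alpha_\ell}z_{\alpha_\ell}\,\sigma(\xi_{\alpha_\ell}),$$
which continues the induction. Equation (18) is the first equation of (3) for $\alpha_\ell$. Equation (19) is the second equation minus $\min\alpha_\ell$ times the first. We have therefore obtained a feasible point of $(L_t)$ with the same objective value.

Conversely, start with the canonical point, and put $\sigma^\ell=\rho_\ell\,\sigma(\xi_{\alpha_{\ell-1}})$, where $\rho_\ell=\sum_hz_{\ell,h}\le1$. Every input at level $\ell$ has entries at most $\rho_\ell$. By Lemma 3.6(2), all readers can be completed with uniformly bounded blocks. Lemma 2.3 shows that the optimal value is $\|t\|_0$.

**The size.** There is one reader of large format, namely (16) for $\ell=d$, and there are $O(1)$ readers of small format. Apart from the block $W$ of the large reader, the total order is $O(nq^{-1/4})$. Apart from its $m_1$ equations (14), the number of equations is $O(mq^{-1/2})$.

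For large $n$, the order is therefore at most $(1-6\delta)n$. By (15), there are at most $m-2$ equations. With $n_0=\lfloor(1-5\delta)n\rfloor$, we have
$$n_0(n-n_0)\ge3\delta n^2\ge m-m_1,$$
so Lemma 2.2 applies.

Finally, if $p$ does not divide $k$, then $t_k$ is used only as $\lambda_\nu$ for the leaf $\nu=k-1$. It thus occurs in one table entry, and hence in one symmetric pair of matrix entries. □

## 4. Limits of continuity criteria

Theorems 3.1, 3.3 and 3.5 and Lemma 2.1 give the following estimate.

**Corollary 4.1.** *Fix $\varepsilon\in(0,1)$. Uniformly for $66\le m\le(1-\varepsilon)N$ as $n\to\infty$,*
$$(1-o(1))(m-65)(N-m)\le\kappa(n,m)\le m(N-m+1)+N+1 .$$
*In particular, $\kappa(n,m)=\Theta(n^2)$ for fixed $m\ge66$, and $\kappa(n,m)\sim m(N-m)$ if $m\to\infty$ in this range.*

On a set of data where the minimal face moves continuously, [9, Theorem 3.9] shows that $m+1$ classes suffice. The next corollary measures what that hypothesis is worth.

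**Corollary 4.2.** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property for large $n$ and $66\le m\le(1-\varepsilon)N$. Let $\iota$ be any map on $\mathcal D_{n,m}$ with at most $c_\varepsilon n^2$ values. Then there is a sequence in $\mathcal D_{n,m}$, converging to a point of $\mathcal D_{n,m}$, such that:*

1. *$A_0$, $b$, $\iota$ and the reduced rank agree at every term with their values at the limit;*
2. *the optimal value at every term exceeds that at the limit by at least one.*

*Proof.* Take the staircase of Theorem 3.3 or 3.5. Its length $M$ satisfies $M/(m+1)\ge c_\varepsilon n^2$ for a suitable $c_\varepsilon$. Apply Lemma 2.1 to the pair consisting of $\iota$ and the reduced rank. □

*Remark* 4.3. The computations in [9, Table 2] show how sensitive the computed value is to the stopping tolerance. Suppose that a deterministic algorithm can request approximations of the data to any accuracy, and is also given one of $M$ possible hints about the instance. On a staircase of length $M$, it cannot always stop with an error below $1/2$. Indeed, apply Lemma 2.1 to the hint. The finitely many approximations read at $t^*$ can be chosen to remain valid at $t^{(j)}$ for large $j$, while the two optimal values differ by at least one.

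## 5. Conclusions

When the minimal face moves continuously, one integer with $m+1$ values controls the continuity of the optimal value. Without that hypothesis, and for $m\to\infty$ with $m\le(1-\varepsilon)N$, the number of values needed is asymptotically the dimension $m(N-m)$ of the space of constraint subspaces. The order $n^2$ is reached with only $66$ constraints.

We have not optimized the number $66$. The least fixed $m$ for which $\kappa(n,m)$ grows quadratically lies between $3$ and $66$, and we do not know it. We have also not determined the leading constant for fixed $m\ge66$, or the asymptotics when $N-m=o(N)$. The staircase of Theorem 3.3 is quadratic in its parameters, and it would be of interest to find a linear one with a bounded number of constraints.

## References

[1] N. Alon, A. Moitra and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications", J. Eur. Math. Soc., 15, 1575–1596, 2013.

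[2] S. Behnezhad and A. Ghafari, "Fully dynamic matching and ordered Ruzsa–Szemerédi graphs", Proceedings of FOCS, 2024.

[3] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression", Proc. Natl. Acad. Sci. USA, 32, 331–332, 1946.

[4] Y.-L. Cheung and H. Wolkowicz, "Sensitivity analysis of semidefinite programs without strong duality", University of Waterloo, 2014.

[5] L. van den Dries, "Tame Topology and O-minimal Structures", Cambridge University Press, 1998.

[6] E. G. Gol'shteĭn, "Theory of Convex Programming", Translations of Mathematical Monographs, 36, American Mathematical Society, 1972.

[7] J. D. Hauenstein, A. Mohammad-Nezhad, T. Tang and T. Terlaky, "On computing the nonlinearity interval in parametric semidefinite optimization", arXiv:1908.10499.

[8] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles", Colloq. Math. Soc. János Bolyai, 18, 939–945, 1978.

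[9] Y. Sekiguchi and H. Waki, "Perturbation analysis of singular semidefinite program and its application to a control problem", arXiv:1607.05568. Theorem numbers refer to the first version, July 2016.

[10] T. Tsuchiya, B. F. Lourenço, M. Muramatsu and T. Okuno, "Closing duality gaps of SDPs through perturbation", arXiv:2304.04433.

[11] R. J.-B. Wets, "On the continuity of the value of a linear program and of related polyhedral-valued multifunctions", Math. Programming Study, 24, 14–29, 1985.

[12] M. Ziegler, "Real computation with least discrete advice: A complexity theory of nonuniform computability", arXiv:0811.3782.
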